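# The Complexity of Satisfiability for Monotone Hybrid Logics over Arbitrary and Transitive Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid logic with the binder ↓ is undecidable when all Boolean connectives are expressible. We show that, in the presence of ◇ and □, conjunction and the constant 0 suffice. Over arbitrary frames this needs only one state variable and no @. Over transitive frames it holds when @ is allowed.

We go on to classify satisfiability for every finite set of monotone connectives, with the operators ◇, □, ↓ and optionally @, over both frame classes. With @ and the constant 0, the problem is TOWER-complete for disjunction, and PSPACE-complete when there is no further connective. This answers the main open question of Meier, Mundhenk, Schneider, Thomas, Weber and Weiss, and corrects two of their upper bounds.

**Keywords:** hybrid logic, satisfiability, undecidability, monotone connectives, Post's lattice

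## 1 Introduction

The binder ↓ lets a modal formula name the current state and recognise it later. This makes satisfiability undecidable [4, 1], even with one state variable [9]. Decidability returns if the nesting of ↓ and universal operators is limited [19]. It also returns over transitive frames, provided that the jump operator @ is absent [12].

Meier et al. [10] restricted the Boolean connectives instead. They proved undecidability, over arbitrary frames and with @ over transitive frames, for every set B of connectives such that B ∪ {1} is functionally complete. For monotone B, they placed the problem in NC¹ when □ is missing or every state has a successor. In the remaining monotone cases they gave lower bounds between LOGSPACE and PSPACE. They conjectured most of these to be optimal, and named the matching upper bounds as their main open question.

Göller et al. [6] later classified the fragments with both ∧ and ∨ over linear orders and the natural numbers, where even the full logic is decidable. We know of no later progress on monotone fragments over arbitrary or transitive frames. The recent survey [3] refers to [10] for these frame classes.

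We settle these cases in Table 1. In particular, when □ is available, the hypothesis of functional completeness in the two undecidability results above can be weakened to the expressibility of ∧ and 0.

| Connectives besides 0, 1 | all frames, no @ | transitive, no @ | all frames, with @ | transitive, with @ |
|---|---|---|---|---|
| none (I) | in LOGSPACE | in LOGSPACE | PSPACE | PSPACE |
| ∨ (V) | in LOGSPACE | in LOGSPACE | TOWER | TOWER |
| ∧ (E) | coRE | NL | coRE | coRE |
| ∧, ∨ (M) | coRE | PSPACE | coRE | coRE |

**Table 1.** Satisfiability with ◇, □ and ↓. Entries without "in" are completeness results. For I without @, sharper bounds are given in [10].

The table contradicts two statements of [10], which we cite by their arXiv numbering. Theorem 3.13 there claims a LOGSPACE bound for V with @ over arbitrary frames. Theorem 3.17 claims the same bound for negation and constants, and hence for I. As LOGSPACE ≠ PSPACE, the first claim is false, and the second is false over arbitrary and transitive frames. Our results do not affect their bounds for total frames or equivalence relations.

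We borrow several techniques:

- the spypoint method [4];
- the replacement of propositions by formulae about dead ends, as in [7, 5] (see also [8]);
- Statman's encoding of quantified Boolean formulae by nested implications [17];
- first-order logic on words as a source of hardness for monotone hybrid logic, as in [6].

Our main new tool is Lemma 3.2. It shows that a bare string of operators can assert and test a rich class of properties.

## 2 Preliminaries

**Boolean Functions and Clones.** For a finite set B of Boolean functions, [B] is its closure under composition and projections. The clones I, V, E, M, N and L are generated by 0 and 1 together with, respectively, nothing, {∨}, {∧}, {∧,∨}, {¬} and {⊕}. Together with the clone BF of all functions, these are the only clones containing both constants [14].

**Hybrid Logic.** Formulae are given by

φ ::= a | c(φ,…,φ) | ◇φ | □φ | ↓x.φ | @_t φ.

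Here the atom a is a proposition, nominal or state variable, c is a connective, and t is a nominal or state variable. Formulae are evaluated at states of Kripke structures, and each nominal and variable denotes one state. The binder ↓x lets x denote the current state, and @_t moves to the state denoted by t.

**Properties of Frames.** A state *sees* its successors, and a *dead end* has none. The *height* h(w) ∈ ℕ ∪ {∞} is the supremum of the lengths of paths from w. A state is *endless* if no dead end can be reached from it in zero or more steps. A *bounded morphism* is a map f between frames that sends the successors of each w onto the successors of f(w).

**The Satisfiability Problem.** For 𝔉 ∈ {all, trans}, the problem 𝔉-SAT(O,B) asks whether a formula with operators from O and connectives from B holds somewhere in an arbitrary, respectively transitive, structure. We put O↓ = {◇,□,↓} and O@ = O↓ ∪ {@}.

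All these problems are in coRE by the standard translation into first-order logic. The constant 1 is expressible as ↓x.x. If 0 ∉ [B ∪ {1}], every formula holds in the reflexive singleton with all atoms true [10].

With @, we may assume that there are no nominals or free variables. Indeed, rename them to fresh variables x₁,…,x_m and prefix the formula with ↓r.◇↓x₁.@_r⋯◇↓x_m.@_r◇. This preserves satisfiability, because a root that sees every old state can be added to any model.

**Complexity Theory.** TOWER consists of the problems decidable in time bounded by a tower of exponentials of elementary height [16]. Hardness for NL, PSPACE, TOWER and coRE refers to logspace, polynomial-time, elementary and computable many-one reductions, respectively. We use NL = coNL and the NL-completeness of reachability and 2-SAT [13].

A *counter machine* has control states including q₀ and q_f, two counters, and transitions (q,op,q′). The operation op increments a counter, decrements a positive counter, or checks that a counter is zero. The machine *accepts* if some run leads from (q₀,0,0) to (q_f,0,0).

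**Known results.**

**Theorem 2.1.**

1. *Satisfiability for modal logic with nominals is in PSPACE over both frame classes [1, 2].*
2. *Satisfiability of first-order sentences in the signature {≤,P} over finite words is TOWER-hard [18, 16]. A satisfiable sentence of length n has a model whose length is bounded by a tower of height O(n).*
3. *The monadic second-order theory of the full ω-branching tree is in TOWER [15].*
4. *Acceptance of counter machines is RE-complete [11].*

Hardness in (2) follows from that of star-free equivalence [16, Section 3.1] by the usual translation. The upper bounds in (2) and (3) are those of the automata constructions.

Item (1) extends to *circuits*, that is, formulae with shared subformulae. To see this, name each gate by a fresh proposition and assert the definitions at every distance up to the modal depth.

**Lemma 2.2.** *Let B be monotone with 0 ∈ [B], and let O ∈ {O↓,O@}. Satisfiability for the above generators of [B ∪ {1}] reduces in logspace to 𝔉-SAT(O,B). If this clone is I, V or E, the converse holds too.*

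*Proof.* Both constants are expressible. A monotone function outside V has a minimal true tuple with at least two ones. Keeping two of these arguments and fixing the others according to the tuple gives ∧, with each argument used once. Dually, a monotone function outside E gives ∨.

Conversely, a function in V or E is a constant, or a disjunction or conjunction of some of its arguments. Irrelevant arguments can be deleted in logspace. ∎

We therefore work with these generators. Our upper bounds for M apply directly to arbitrary monotone connectives.

## 3 Results

**Theorem 3.1.** *Let B be a finite set of monotone functions with 0 ∈ [B]. For O ∈ {O↓,O@} and 𝔉 ∈ {all, trans}, the complexity of 𝔉-SAT(O,B) is as stated in row [B ∪ {1}] of Table 1.*

Section 3.1 provides the common tools. Sections 3.2–3.4 treat the clones in order of difficulty, and Section 3.5 covers the decidable cases without @. Section 3.6 draws consequences for non-monotone connectives.

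### 3.1 How to say "if" without connectives

*Guards* are the modal formulae generated by

A ::= 1 | A ∧ A | ◇A | [A ⇒ A], where [A ⇒ C] abbreviates ◇A ∧ □(A → C).

The *rank* of a guard is the nesting depth of left-hand sides of ⇒. By induction, every guard holds at every endless state.

**Lemma 3.2.** *For each guard A there are strings A! and A? of operators from O@ such that, in every structure,*

A!θ ≡ A ∧ θ  and  A?θ ≡ A → θ.

*Here θ is any formula, and the variables bound in the strings are chosen fresh. For guards of bounded rank, the strings are computable in polynomial time.*

*Proof.* Obtain A? from A! by exchanging ◇ and □. Since ↓ and @ are self-dual, A?θ ≡ ¬A!¬θ. So the first equivalence implies the second.

Let 1! be empty, and put

- (A ∧ C)! = A! C!,
- (◇A)! = ↓u.◇ A! @_u,
- [A ⇒ C]! = ↓u.◇ A! @_u □ A? C! @_u.

The first two cases are immediate. By induction, the third string followed by θ says two things: some successor satisfies A, and every successor satisfying A satisfies C ∧ @_uθ. As such a successor exists, this is equivalent to [A ⇒ C] ∧ θ.

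Only left-hand sides are duplicated, so a guard of rank r yields O(2^r·|A|) operators. ∎

We shall use the guards

F_j = [◇^j 1 ⇒ ◇^{j+1} 1],  G = ◇F₀,  P_j = G ∧ [F_j ⇒ F_{j−1}] (j ≥ 1).

Thus F_j holds at w iff h(w) > j and no successor of w has height exactly j. In a transitive frame, F₀ defines the endless states.

Call a transitive frame *k-standard* if it has states 0,…,k and *markers* s₀,…,s_k with the following properties:

- the state n sees exactly 0,…,n−1;
- the marker s_j sees exactly s_j and 0,…,j−1;
- every other state sees k.

Whenever we use larger numbers as states, they too see exactly the smaller numbers.

**Lemma 3.3.** *In a k-standard frame, for j ≤ k, the guard F_j holds exactly at s₀,…,s_j. Hence G holds exactly at the states that see s₀. For 1 ≤ j ≤ k, the guard P_j holds exactly at the states that see s₀ but not s_j.*

*Proof.* The markers s₀,…,s_j have infinite height and no successor of height j. Every other state has height at most j or sees the state j. The remaining claims follow from the definitions. ∎

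### 3.2 No connectives: the clone I

**Theorem 3.4.** *𝔉-SAT(O@,{0,1}) is PSPACE-complete for 𝔉 ∈ {all, trans}.*

*Proof.* **Lower bound.** Let Φ = Q₁v₁…Q_nv_n.ψ be a quantified Boolean formula with n ≥ 1 and ψ in conjunctive normal form. Put k = 3n+1. Rename P₁,…,P_k as X_ℓ, for the 2n literals ℓ, and Y₀,…,Y_n.

Write A ⇛ C for [G ∧ A ⇒ C]. Let Γ be the conjunction of the following rules:

1. 1 ⇛ ◇⋀_ℓ X_ℓ;
2. X_ℓ ⇛ (1 ⇛ X_ℓ), for each literal ℓ;
3. (X_ℓ ⇛ Y_i) ⇛ Y_{i−1}, for Q_i = ∀ and ℓ ∈ {v_i,¬v_i};
4. ((X_{v_i} ⇛ Y_i) ∧ (X_{¬v_i} ⇛ Y_i)) ⇛ Y_{i−1}, for Q_i = ∃;
5. (⋀_{ℓ∈c} X_{¬ℓ}) ⇛ Y_n, for each clause c.

Put Γ₀ = Γ and Γ_{j+1} = Γ ∧ (1 ⇛ Γ_j). These guards have rank at most 4. Hence

φ = Γ_n! (1 ⇛ Y₀)? 0,

which is equivalent to Γ_n ∧ ¬(1 ⇛ Y₀), is computable in polynomial time.

Suppose that φ holds at r in an arbitrary structure. Consider a path r,w₀,…,w_i with i ≤ n on which all w_j satisfy G. The state preceding w_i satisfies Γ, so w_i obeys the implication of every rule. We view assignments as sets of literals.

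*Claim.* Let σ assign v₁,…,v_i. If w_i satisfies ¬Y_i and all X_ℓ with ℓ ∈ σ, then the rest of Φ is true under σ.

For i = n this follows from (5). Let i < n. By (3) or (4), X_ℓ ⇛ Y_{i+1} fails at w_i for both literals ℓ of v_{i+1} if Q_{i+1} = ∀, and for at least one otherwise. By (1), its conjunct ◇(G ∧ X_ℓ) is true. So some successor satisfies G ∧ X_ℓ ∧ ¬Y_{i+1}, and by (2) it inherits the literals of σ. Downward induction proves the claim.

By (1), r satisfies ◇G. As 1 ⇛ Y₀ fails at r, some successor satisfies G ∧ ¬Y₀. The claim now shows that Φ is true.

Conversely, let Φ be true, and take the tree of partial assignments given by a winning strategy. Form a k-standard frame from the numbers 0,…,k, the markers, the nodes of this tree, and a root that sees all these states. A node σ sees:

- its proper extensions in the tree;
- s₀ and 0,…,k;
- the markers of X_ℓ for ℓ ∉ σ, and of Y_i for i ≥ |σ|.

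The frame is transitive. At σ, the guard X_ℓ holds iff ℓ ∈ σ, and Y_i holds iff i < |σ|.

The successors of the root that satisfy G are the nodes and s₀, and s₀ satisfies every guard. Each node obeys (1) because it sees s₀, and it obeys (2) by construction. It obeys (5) because it falsifies no clause. If Y_{i−1} fails at σ, then |σ| < i, and the extensions of σ of length i refute the premises of (3) or (4).

Hence Γ holds at every state that sees s₀, and so does Γ_n. Since Y₀ fails at the empty assignment, the root satisfies φ.

**Upper bound.** A formula that does not end in 0 holds in the reflexive singleton. Otherwise, remove nominals and free variables. Let y₀ stand for the initial state, and y_i for the state reached by the i-th modal operator. A left-to-right scan resolves all binders and jumps, and rewrites the formula as

Q₁y₁∈R(y_{π(1)}) … Q_ny_n∈R(y_{π(n)}). 0.

Here R(y) is the set of successors of y, and π(i) < i.

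An *entry* (y,a,b) consists of a variable and two modal circuits. It *says 1* if a holds at y, *says 0* if neither a nor b holds at y, and is *silent* otherwise. The value of a list of entries is what its first non-silent entry says, with default 0.

Starting with the empty list, we eliminate quantifiers from the inside. Consider Qy∈R(z).Λ for a list Λ, and let ○ be the modal operator corresponding to Q. Let Λ_j^c be a modal circuit for the value of the y-entries among the first j entries, with default c ∈ {0,1}. For i ≤ j we have Λ_i^0 ≤ Λ_j^c ≤ Λ_i^1 pointwise, and therefore

○Λ_i^0 ≤ ○Λ_j^c ≤ ○Λ_i^1.  (∗)

Put e_i = (z, ○Λ_i^0, ○Λ_i^1). Form Λ′ by replacing each y-entry, at position i say, by e_i, and prepending e₀. We show that Λ′ is equivalent to Qy∈R(z).Λ.

Fix the variables other than y. Suppose that the first non-silent entry of Λ not about y has position j+1 and says c. If there is none, let j = |Λ| and c = 0. Then the quantified formula has the value of ○Λ_j^c at z.

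If a new entry e_i with i ≤ j is non-silent, it says this value, by (∗). If all of them are silent, then Λ′ has value c. The last of them then shows that ○Λ_j^0 is false and ○Λ_j^1 is true at z. So ○Λ_j^c also has value c.

Each elimination adds one entry and O(n²) gates. We end with a polynomial-size modal circuit about y₀, and Theorem 2.1(1) applies. ∎

### 3.3 Disjunction only: the clone V

The proof of [10, Theorem 3.13] claims that a satisfiable formula stays satisfiable for some choice of one side of each disjunction. A counterexample is

↓s.◇↓a.@_s◇◇@_s□(□0 ∨ ◇@_a□0).

It holds at the state 2 of ({0,1,2},>), with a denoting 0. With only the left disjunct, it both demands and forbids a path of length two. With only the right disjunct, a must have a successor and be a dead end.

We begin with a valid upper bound.

**Lemma 3.5.** *Consider formulae in negation normal form in which nominals and state variables occur as atoms only negated. Their satisfiability problem is in TOWER over both frame classes.*

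*Proof.* Remove nominals and free variables. A satisfiable formula has a countable model. Unravel it into the tree of finite paths from the initial state. Use the child relation for arbitrary frames, and the proper-descendant relation for transitive frames.

Mapping a path to its last state is a bounded morphism, and paths with different last states are different. By induction, truth of the formula therefore lifts to the tree. The existence of such a tree model is expressible in monadic second-order logic over the full ω-branching tree. Apply Theorem 2.1(3). ∎

**Theorem 3.6.** *𝔉-SAT(O@,{∨,0,1}) is TOWER-complete for 𝔉 ∈ {all, trans}.*

*Proof.* A formula with a leaf other than 0 holds in the reflexive singleton. Lemma 3.5 covers the remaining formulae.

For hardness, let χ be a first-order sentence about finite words. Let H₀ be a singleton and H_{ℓ+1} the power set of H_ℓ, with the levels made disjoint. Choose m = O(|χ|) such that χ, if satisfiable, has a model of length at most |H_{m−1}|.

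**Step 1: a formula with all connectives but no atoms.** We use the standard recursive definition of equality for iterated power sets. Let lev_ℓ = ¬F_{ℓ+2} ∧ F_{ℓ+3}. Write ∃x∈_ℓ y.θ for @_y◇↓x.(lev_ℓ ∧ θ), and define ∀x∈_ℓ y dually. Put

- x ≈₀ y := 1,
- x ⊑_{ℓ+1} y := ∀x′∈_ℓ x ∃y′∈_ℓ y. x′ ≈_ℓ y′,
- x ≈_{ℓ+1} y := x ⊑_{ℓ+1} y ∧ y ⊑_{ℓ+1} x.

Obtain χ′ from χ by restricting all quantifiers to ∈_m d, replacing ≤ and = by ⊑_m and ≈_m, and replacing P(x) by ∃y∈_m e. x ≈_m y. Let

ξ = @_z◇↓d.@_z◇↓e.(χ′ ∧ ∀x∈_m d ∀y∈_m d.(x ⊑_m y ∨ y ⊑_m x)).

By induction on the level, in any structure ⊑_m is a preorder and ≈_m has finitely many classes. If ξ holds, the classes of the states x ∈_m d thus form a finite word satisfying χ.

**Step 2: removing conjunction.** Define the guards

D = ◇^{m+4}1,  A₁ = D ∧ F₂,  A₂ = D ∧ ◇F₁.

With u fresh, put

θ₁ ⊓ θ₂ = ↓u.@_z□ D? (A₁! @_uθ₁ ∨ A₂! @_uθ₂).

Obtain ξ° from the negation normal form of ξ by replacing ∧ with ⊓, and 1 with @_z◇□0. Its only connectives are ∨ and 0, it has no atoms, and its only free variable is z.

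Let ν be the modal depth of ξ°. Put J₀ = 1 and J_{j+1} = [1 ⇒ J_j], so that J_j says that no dead end is reachable in fewer than j steps. An atom-free formula over ∨ and 0 of modal depth at most j is false whenever the current state and the values of its free variables satisfy J_j. This follows by induction on the formula.

The reduction, which is elementary, outputs

φ = [G ∧ [A₁⇒A₂] ⇒ J_ν]! [G ∧ [A₂⇒A₁] ⇒ J_ν]! ◇ (G ∧ ◇A₁ ∧ ◇A₂)! ↓z.ξ°.

Suppose that φ holds in an arbitrary structure, and let z be the witness of its last displayed free-standing ◇. Since ξ° holds at z, the guard J_ν fails there. So both [A₁⇒A₂] and [A₂⇒A₁] fail at z.

As ◇A₁ and ◇A₂ hold, z has a successor satisfying A₁ ∧ ¬A₂ and one satisfying A₂ ∧ ¬A₁. Both satisfy D. Consequently θ₁ ⊓ θ₂ implies θ₁ ∧ θ₂. Thus ξ holds, and χ is satisfiable.

Conversely, let χ be satisfiable. Take the following 2-standard frame.

- It contains the numbers 0,…,m+3 and the markers s₀, s₁, s₂.
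- Each member of H_ℓ, for ℓ ≤ m+1, is a state. It sees s₁, the numbers 0,…,ℓ+2, its elements, their elements, and so on.
- A state z sees all the above. A root sees z and all the above.

Among the successors of z, the formula lev_ℓ defines H_ℓ. By induction, ⊑_ℓ is inclusion on H_ℓ for ℓ ≥ 1. Represent a short model of χ by a chain d of subsets of H_{m−1}, and let e ⊆ d consist of the positions in P. These choices satisfy ξ.

Every successor of z satisfying D is a marker, and satisfies A₁, or belongs to some H_ℓ, and satisfies A₂. So here θ₁ ∧ θ₂ implies θ₁ ⊓ θ₂. Also z sees a dead end. Hence ξ° holds.

Finally, s₂ satisfies A₁ ∧ ¬A₂, and the member of H₀ satisfies A₂ ∧ ¬A₁. Thus z satisfies G ∧ ◇A₁ ∧ ◇A₂, and it violates the premises of the first two guards of φ. The only other successor of the root satisfying G is the endless state s₀. So these two guards hold, and the root satisfies φ. ∎

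### 3.4 Conjunction is enough: the clones E and M

**Theorem 3.7.** *If E ⊆ [B ∪ {1}], then all-SAT(O↓,B) and all-SAT(O@,B) are coRE-complete. Hardness holds for closed formulae with one state variable and without propositions, nominals or @.*

The proof passes through the auxiliary language

ψ ::= 0 | p | x | ψ ∧ ψ | ◇ψ | □ψ | ↓x.ψ | (p → ◇ψ),

where x is a fixed variable and p ranges over propositions.

**Lemma 3.8.** *Over arbitrary frames, each closed auxiliary formula can be effectively turned into an equisatisfiable closed formula over O↓ and {∧,0,1} whose only atom is x.*

*Proof.* Let the propositions be p₁,…,p_{k−1}. The translation ψ* commutes with ∧ and ↓x, fixes 0 and x, and satisfies

- p_i* = □^i◇1,
- (◇ψ)* = ◇^k ψ* and (□ψ)* = □^k ψ*,
- (p_i → ◇ψ)* = ◇^i □ ◇^{k−i−1} ψ*.

Given a structure with relation R, take R^k as the new relation and interpret p_i by □^i◇1. By induction, ψ* in the old structure implies ψ in the new one. In the last case, if p_i holds, the witness of ◇^i has a successor. So a state satisfying ψ* is reached in k steps.

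Conversely, given a structure, subdivide each edge into a fresh path of length k. Whenever p_i is false at w, attach to w a fresh path of length i ending in a dead end. The k-step paths from original states are exactly the subdivided edges, and □^i◇1 defines p_i on original states.

By induction, ψ implies ψ* at original states. In the last case, follow the attached path if p_i is false, and otherwise the subdivided edge witnessing ◇ψ. ∎

*Proof of Theorem 3.7.* Since ∧ and 0 are expressible using B and ↓x.x, it suffices to reduce non-acceptance of counter machines to satisfiability of closed auxiliary formulae.

For closed θ, write p ▷ θ for ↓x.(p → ◇(x ∧ θ)), associating to the right. At reflexive states this means p → θ.

The propositions are spy, o₁, o₂, the control states, and colours c_a for a ∈ (ℤ/5)². Let e₁, e₂ be the unit vectors. Let Δ be the conjunction of the following, for all a and i ∈ {1,2}:

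1. ↓x.◇x;
2. c_a ▷ ◇c_{a+e_i};
3. c_a ▷ ↓x.□□□(c_{a+δ} → ◇x), for δ = ±e_i;
4. o_i ▷ c_a ▷ □(c_{a+e_{3−i}} ▷ o_i);
5. q ▷ c_a ▷ □(c_{a+δ} ▷ q′), for each transition from q to q′ adding δ = ±e_i to the counters;
6. q ▷ o_i ▷ q′, for each transition from q to q′ testing counter i for zero;
7. q_f ▷ o₁ ▷ o₂ ▷ 0.

The formula is

spy ∧ ◇(c_{(0,0)} ∧ q₀ ∧ o₁ ∧ o₂) ∧ □Δ ∧ (↓x.□□◇◇◇x) ∧ □□↓x.□□□(spy → ◇x).

Suppose that it holds at r. A state two steps from r reaches r in three steps, and so, by the last conjunct, it is seen by r. Hence every state reachable from r in at least one step satisfies Δ.

By (1) and (3), the following holds for these states: if w has colour a and reaches a state v of colour a ± e_i in at most three steps, then v sees w.

We choose states π(n), for n ∈ ℕ², of colour n mod 5, such that the images of grid neighbours see each other. Start from the witness of the second conjunct, and build both axes using (2). Given π(i,j), π(i+1,j) and π(i,j+1), use (2) to choose π(i+1,j+1) as a successor of π(i+1,j). It is reachable from π(i,j+1) in three steps, so the remaining edges exist.

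By (4), o_i holds at π(n) whenever n_i = 0. By (5) and (6), q holds at π(n) whenever the configuration (q,n) is reachable. By (7), the machine does not accept.

Conversely, suppose that the machine does not accept. Take ℕ², with edges in both directions between neighbours, and add states t₁, t₂, r. Every grid point sees t₁, the state t₁ sees t₂, the state t₂ sees r, and r sees everything. Make all states reflexive.

Let spy hold only at r. Label a grid point n by its colour, by o_i if n_i = 0, and by those q for which (q,n) is reachable.

Leaving the grid and returning takes four steps. Within grid distance three of n, only n+δ can have the colour of n+δ. This verifies (3). All other conjuncts hold directly by construction. ∎

Subdividing edges is incompatible with transitivity. Over transitive frames, we instead store each counter as a gap in a set of numbers.

**Theorem 3.9.** *If E ⊆ [B ∪ {1}], then trans-SAT(O@,B) is coRE-complete.*

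*Proof.* Again it suffices to use ∧, 0 and 1. Take a counter machine with control states 4,…,k. The guards P₁ and P₂ will identify the counters, P₃ will signal acceptance, and P_q will identify the control state q.

In a transitive frame, the finite heights of the successors of a state form an initial segment of ℕ. Say that a state has *value* n ≥ 1 if k+n is the largest of these heights. Say that z *omits* (i,n) if no successor of z satisfying P_i has value n. Put

Z_i = [P_i ∧ F_{k+2} ⇒ F_{k+1}].

*Claim 1.* A state z satisfying G satisfies Z_i iff it omits (i,1).

Indeed, z has an endless successor, so the diamond conjunct of Z_i is true. A state satisfying P_i has infinite height. It therefore satisfies F_{k+2} ∧ ¬F_{k+1} iff it has value 1. This proves the claim.

Next let

step(u,v) = @_v(◇u ∧ □□↓w.@_u◇w),

and let next(x,y) be the conjunction of

- @_x□ (◇^{k+1}1)? ↓u.@_y◇↓v.step(u,v), and
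- @_y□ (◇^{k+2}1)? ↓v.@_x◇↓u.step(u,v).

*Claim 2.* If next(x,y) holds and n ≥ 1, then x has value n iff y has value n+1.

The first conjunct of step(u,v) gives h(v) ≥ h(u)+1. The second turns any path of length j ≥ 2 from v into a path of length j−1 from u. So step(u,v) implies h(v) = h(u)+1. Consequently, for every n ≥ 1, x has a successor of height k+n iff y has one of height k+n+1. This proves the claim.

Let t be a transition from q to q′. Let A_t be Z_i if t tests counter i for zero, and 1 if t is not a test. Let ρ_{t,i} be next(y,y′) if t increments counter i, next(y′,y) if t decrements it, and @_y y′ otherwise. Put

link_t = ⋀_{i=1,2} @_{z′}□ P_i? ↓y′.@_z◇ P_i! ↓y.ρ_{t,i},

rule_t = □ (P_q ∧ A_t)? ↓z.@_r◇ P_{q′}! ↓z′.(link_t ∧ P₃? @_z P₃! 1).

The reduction outputs

φ = ↓r.( ⋀_t rule_t ∧ □ (P_{q_f} ∧ Z₁ ∧ Z₂)? P₃! 1 ∧ ◇ (P_{q₀} ∧ Z₁ ∧ Z₂)! P₃? 0 ).

**If the machine accepts, φ has no transitive model.** Suppose that φ holds at r. Say that a successor z of r *represents* (q,a₁,a₂) if it satisfies P_q and omits both (1,a₁+1) and (2,a₂+1). By the last conjunct and Claim 1, some z₀ represents (q₀,0,0) and violates P₃.

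Let z represent (q,a₁,a₂), and let t lead from this configuration to (q′,a₁′,a₂′). By Claim 1, the premise of rule_t holds at z, and the rule supplies a state z′.

If z′ had a P_i-successor of value a_i′+1, then link_t and Claim 2 would give z a P_i-successor of value a_i+1. So z′ represents the new configuration. Moreover, P₃ at z′ implies P₃ at z.

Following an accepting run, we reach a representative of (q_f,0,0). It satisfies P₃ by the middle conjunct of φ. Then P₃ propagates back to z₀, a contradiction.

**If the machine does not accept, φ has a transitive model.** Allow the counter value ∞. Let decrementing 0 give ∞, and put ∞ ± 1 = ∞. Acceptance is unchanged, because such a counter never returns to 0.

Take the frame consisting of all natural numbers, the markers s₀,…,s_k, and the following states.

- For i ∈ {1,2} and n ≥ 0, the state y^i_n sees s₀, s_{3−i} and 0,…,k+n.
- For each configuration c = (q,a₁,a₂), the state z_c sees all numbers and all y^i_n with n ≠ a_i+1. It sees every marker other than s_q and s₃. It sees s₃ iff c cannot reach (q_f,0,0).
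- A root sees all other states.

This frame is transitive and k-standard. The P_i-successors of z_c are s₀ and the y^i_n with n ≠ a_i+1. So Z_i holds at z_c iff a_i = 0. Also, P₃ holds at z_c iff c can reach (q_f,0,0).

We have step(j,j+1) for all numbers j, and step(s,s) for all markers s. This gives

next(y^i_n,y^i_{n+1}),  next(y^i_0,y^i_0),  next(s₀,s₀).

The successors of the root satisfying G are s₀, the y^i_n and the z_c. States of the first two kinds satisfy P₃. They fulfil the conclusion of each rule with z′ = y′ = y = s₀.

If the premise of rule_t holds at z_c, then t leads from c to some c′, and we choose z′ = z_{c′}. The implication between the P₃ guards then holds.

For link_t, choose y = y′ if counter i is unchanged or y′ ∈ {s₀,y^i_0}. Otherwise y′ = y^i_n with n ≥ 1 and n ≠ a_i′+1. Choose y^i_{n−1} for an increment and y^i_{n+1} for a decrement. In either case the chosen index differs from a_i+1. When 0 is decremented, this follows from n ≥ 1.

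Thus all rules hold. The middle conjunct of φ holds by our description of P₃ and Z_i. The last conjunct is witnessed by z_{(q₀,0,0)}. ∎

### 3.5 What remains without @

**Theorem 3.10.** *𝔉-SAT(O↓,{∨,0,1}) is in LOGSPACE for 𝔉 ∈ {all, trans}.*

*Proof.* A formula with a leaf other than 0 holds in the reflexive singleton. A formula with an outermost □ below j diamonds holds at j in (ℕ,>): descend to 0 on the way to that box. All other formulae are false everywhere. ∎

For the last two entries of the table, replace all propositions by 1. By monotonicity, this preserves satisfiability. By induction, the resulting formulae are preserved under surjective bounded morphisms, with nominals and variables mapped along.

In a transitive frame, merging mutually reachable states is such a morphism. So is merging all endless states. Both images are transitive.

**Theorem 3.11.** *If [B ∪ {1}] = M, then trans-SAT(O↓,B) is PSPACE-complete.*

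*Proof.* For hardness, expand the formula Γ_n ∧ ¬(1 ⇛ Y₀) from Theorem 3.4 and take its negation normal form. This is a polynomial-size modal formula over ∧, ∨, 0 and 1. Hardness also follows from [5].

For membership, we use the observation from [12] that, without @, a state cannot be revisited once its cluster has been left. Treat free variables as nominals and rename bound variables apart. Let ρ be a fresh proposition.

For a set X of variables, let τ_X fix nominals and commute with connectives. Let τ_X(x) be 1 if x ∈ X, and 0 otherwise. Further, put

- τ_X(↓x.ψ) = τ_{X∪{x}}(ψ),
- τ_X(◇ψ) = (ρ ∧ τ_X(ψ)) ∨ ◇τ_∅(ψ),
- τ_X(□ψ) = (ρ → τ_X(ψ)) ∧ □τ_∅(ψ).

Each set X arising in τ_∅(φ) is a final segment of the binders above a subformula. So τ_∅(φ) has a circuit of quadratic size.

If φ has a transitive model, merge mutually reachable states, mark the reflexive states by ρ, and delete all loops. The result is transitive. During evaluation, the variables in X denote the current state, and the other bound variables denote proper predecessors of it. By induction, τ_∅(φ) holds.

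Conversely, take a transitive model of τ_∅(φ) and add loops at all ρ-states. This preserves transitivity. By induction and monotonicity, τ_X(ψ) at w in the old model implies ψ at w in the new one, whenever the variables in X denote w. Theorem 2.1(1) completes the proof. ∎

**Theorem 3.12.** *trans-SAT(O↓,{∧,0,1}) is NL-complete.*

*Proof.* **Lower bound.** Given a directed graph with vertices s and t, use its vertices as nominals in

◇(s ∧ ◇1) ∧ ◇(t ∧ □0) ∧ ⋀_{edges (a,b)} ◇(a ∧ □(b ∧ ◇1)).

In any model, having a successor propagates along the edges of the graph. So t is not reachable from s. Conversely, suppose that t is unreachable. Let a root see a reflexive state named by all reachable vertices, and a dead end named by all others. This is a transitive model.

**Upper bound.** We may assume that models have exactly one endless state e, adding an isolated one if necessary. It sees only itself.

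Introduce constants for e, the initial state, the nominals, the free variables, and the witnesses of the diamonds outside all boxes. Distribute □ and ↓ over ∧. Reject if 0 occurs outside all boxes. The formula then prescribes edges and equalities between constants, together with conditions

∀y₁…y_k (c R y₁ R ⋯ R y_k → θ), with k ≥ 1.

Here c is a constant. The head θ is 0, or an equality y_k = t with t a constant or an earlier y_j, or the statement that some ◇χ holds at y_k. Trivial conditions are dropped.

In the last case, all successors of y_{k−1} have successors, where y₀ = c. By transitivity, y_k = e. At e, the formula ◇χ holds iff χ contains no 0 and all its nominals and free variables denote e. So we may assume that every head is 0, t = e, or y_k = t. In the second form, t may also be y_k.

Let D be the transitive closure of the prescribed graph on the constants, modulo the prescribed equalities and with a loop at e. We seek the set T of vertices that denote e.

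Require that T contain e and be closed under successors. For each condition and each path c = u₀,…,u_j in D with j ≤ k, put u_{j+1} = ⋯ = u_k = e and substitute the u_i for the y_i. Then impose the following constraint.

| Head | j < k | j = k |
|---|---|---|
| 0 | u_j ∉ T | false |
| t = e | u_j ∈ T → t ∈ T | t ∈ T |
| y_k = t | u_j ∈ T → t ∈ T | u_k ∈ T ↔ t ∈ T; also u_k ∈ T unless u_k and t are both sinks of D |

In a model, the vertices denoting e satisfy these constraints. Only the last cell needs comment. There u_k is the only successor of u_{k−1}, so by transitivity it is a dead end or e.

Conversely, given a solution T, merge T into e, and merge all sinks outside T into one dead end. The resulting frame is transitive, and e sees only itself. Each k-step path from c is the image of a path in D that either has length k, or stops in T and is continued by e. Hence all conditions hold.

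The constraints form a 2-SAT instance. Each clause depends on at most two vertices of its path, so its presence can be decided in NL by guessing the path. The edges and equalities of D are also decidable in NL. Since NL = coNL, the whole test is in NL. ∎

Together with Lemma 2.2, Theorems 3.4, 3.6, 3.7 and 3.9–3.12 prove Theorem 3.1.

### 3.6 Beyond the monotone clones

**Corollary 3.13.** *If [B ∪ {1}] = N, then 𝔉-SAT(O@,B) is PSPACE-hard and in TOWER for 𝔉 ∈ {all, trans}.*

*Proof.* As 0 is expressible by ¬↓x.x, hardness follows from Theorem 3.4. In negation normal form, a formula is a string of operators followed by a constant or literal. If it ends in a positive atom, it is satisfiable. Otherwise Lemma 3.5 applies. ∎

**Theorem 3.14.** *Let B be any finite set of Boolean functions with [B ∪ {1}] ≠ L. Each of all-SAT(O↓,B), all-SAT(O@,B) and trans-SAT(O@,B) is coRE-complete if ∧ and 0 belong to [B ∪ {1}], and decidable otherwise.*

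*Proof.* The first part is given by Theorems 3.7 and 3.9. Otherwise, either 0 ∉ [B ∪ {1}] and the problems are trivial, or [B ∪ {1}] is I, V or N. These cases are covered by Theorems 3.4 and 3.6 and Corollary 3.13. ∎

## 4 Conclusions

We have classified the monotone fragments with ◇, □ and ↓, with and without @, over arbitrary and transitive frames. The gap observed in [10] between languages that can and cannot detect dead ends is much wider than conjectured there. With all four operators, the conjunctive fragment is in AC⁰ over total frames [10], but undecidable over arbitrary or transitive frames.

We have not determined the exact complexity of N with @ over these two frame classes. Corollary 3.13 places it between PSPACE and TOWER. The affine clone L is outside the scope of this paper. It would also be interesting to know how few state variables suffice in Theorems 3.4, 3.6 and 3.9.
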